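\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{mathtools}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\vopt}{v_{\rm opt}}
\newcommand{\vproj}{v_{\rm proj}}

\begin{document}
\begin{frontmatter}

\title{The Price of Eliminating a Sparse Gain in Distributionally Robust Regret-Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the elimination of a sparse feedback gain from the semidefinite program for distributionally robust regret-optimal control. If causality is the only constraint, the Projection Lemma eliminates the gain exactly. We consider arbitrary information patterns with $N$ scalar inputs over the horizon, in which each measurement reaches at most $\Delta$ agents with perfect recall. We show that the projection conditions underestimate the optimal regret of affine controllers by a factor $O(\min\{\Delta,N/\log N\})$ times a condition number of the data. We then prove that the order $\Delta$ is optimal among all linear matrix inequality (LMI) tests that have no auxiliary variables and whose coefficients do not depend on the block size. On every $\Delta$-regular Ramanujan network with at least $\Delta^2$ agents, every such test loses a factor $\Delta/47$ in the underlying matrix completion problem. For sufficiently large Wasserstein radii, we also construct perfectly conditioned plants on which the projection conditions lose a factor of order $\Delta$, of order $p$ with $p$ agents, and of order $N/\log^2N$. As a consequence, the largest hyperreflexivity constant of an $N\times N$ sparsity pattern is of order between $\sqrt N/\log N$ and $\sqrt{N/\log N}$.
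\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}
Distributionally robust regret-optimal (DRRO) control compares a causal controller with a clairvoyant one and minimises the largest expected difference in cost over a Wasserstein ball. It was introduced by \citet{AlTaha} and extended to noisy measurements by \citet{Hajar} and \citet{YanScherer}. The synthesis problem is a semidefinite program (SDP). \citet{YanScherer} remove the feedback gain from this SDP without changing its value, using the Projection Lemma \citep{Gahinet} in its block triangular form \citep{Scherer95,Scherer13}.

In a network, each agent has access to only some of the measurements, and the gain is sparse as well as causal \citep{Rotkowitz,Martinelli}. The projection conditions remain necessary but need not be sufficient. This raises two questions. How much do they lose? Could a different elimination lemma lose substantially less?

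In operator theory, the loss in the basic case is the square of the \emph{hyperreflexivity constant} of the pattern. It equals one for triangular patterns \citep{Arveson}, and the patterns with constant one are classified by \citet{DavidsonLevene}. Patterns of bounded degree have a finite constant \citep[Proposition 3.14]{ELT}, whereas \citet{DavidsonPower} show that no bound holds for all patterns. For $N\times N$ patterns, treating the rows separately bounds the loss by $N$. The best earlier lower bound known to us is $N^{\log_3(3/2)}\approx N^{0.37}$. It follows from the value $3/2$ for the $3\times3$ diagonal pattern \citep{DavidsonOrdower} and the product theorem of \citet{Larson}. Regarding the second question, it is known that matrix variables cannot always be eliminated exactly from dimension-free LMIs \citep{Helton}; see also \citep{Farenick}. We determine the order of the unavoidable loss for sparse gains.

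\textit{Summary of contributions:} Let each measurement be available to at most $\Delta$ agents, and let the gain have $N$ rows. Theorem \ref{thm:upper} shows that the projection conditions lose a factor $O(\min\{\Delta,N/\log N\})$ in the matrix completion problem behind the SDP. Theorem \ref{thm:tests} shows that, on Ramanujan networks with at least $\Delta^2$ agents, every dimension-free LMI test without auxiliary variables loses a factor of order $\Delta$. The same holds for polynomial matrix inequalities if an arbitrarily small violation is tolerated. Theorems \ref{thm:agents} and \ref{thm:size} show that the projection conditions can lose $p/4$ with $p$ agents and $cN/\log^2N$ with an $N\times N$ gain. The orders in $\Delta$ and $p$ are thus sharp, while a factor $\log N$ remains between the bounds in $N$. Theorem \ref{thm:main} transfers the bounds for the projection conditions to DRRO control.

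\textit{Notation:} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product, and $\cond(\cdot)$ for the spectral condition number. The submatrix of $Z$ with rows in $U$ and columns in $V$ is $Z_{UV}$. The operator $\col(\cdot)$ stacks its arguments, and $*$ marks a block determined by symmetry. Logarithms are natural. The symbols $c,c_0,c_1$ denote positive absolute constants, and $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

\section{PROBLEM FORMULATION}

\subsection{System Description}
We adopt the setting of \citet{YanScherer}. The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+w_t,\quad y_t=Hx_t+v_t,
\end{equation}
for $t=0,\ldots,T-1$. With $w:=\col(x_0,w_0,\ldots,w_{T-1})$, the stacked trajectories satisfy $x=Fu+Gw$ and $y=Cx+v$, where $u\in\RR^{N_u}$ and $y\in\RR^{N_y}$. The distribution of $\xi:=\col(w,v)$ lies in a 2-Wasserstein ball of radius $r>0$. The centre of the ball is absolutely continuous with covariance $\Sigma_0=\Lambda\Lambda^\top\succ0$, where $\Lambda$ is square.

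\subsection{Controller Parameterisation}
The purified output is $\eta=\Theta\xi$ with $\Theta:=(CG\ \ I)$, and the controller is $u=K\eta+g$. A \emph{pattern} $S$ is a set of matrix positions, called \emph{free}, and $\Kcal(S)$ is the space of matrices that vanish outside $S$. We require $K\in\Kcal(S)$, where $S$ respects causality.

The rows are partitioned into $p$ \emph{agents}. Each agent has perfect recall, which means that the sets $\{j\,|\,(i,j)\in S\}$ belonging to its rows $i$ are nested. Every pattern admits such a partition, e.g. into single rows. The \emph{fan-out} $\Delta\geq1$ bounds the number of agents with a free entry in any one column.

A set of rows $U$ and a set of columns $V$, possibly empty, form a \emph{blind pair} if $(U\times V)\cap S=\emptyset$.

\subsection{Control Problem}
For the cost $x^\top J_xx+u^\top J_uu$ with $J_x\succeq0$ and $J_u\succ0$, let $D:=J_u+F^\top J_xF$ and assume $K^\star:=-D^{-1}F^\top J_xG\neq0$. The regret is $(u-K^\star w)^\top D(u-K^\star w)$. Put $\bar K:=(K^\star\ \ 0)$ and $E_K:=K\Theta-\bar K$. By \citep[Section 4]{YanScherer}, the optimal worst-case expected regret is
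\begin{align}
\vopt=\ &\inf_{\gamma,\,X,\,K\in\Kcal(S)}\ \gamma\bigl(r^2-\Tr(\Sigma_0)\bigr)+\Tr(X)\label{eq:sdp}\\
&\text{s.t. }Q(\gamma,X,K):=\begin{pmatrix}X&*&*\\ \gamma\Lambda&\gamma I&*\\ 0&E_K&D^{-1}\end{pmatrix}\succ0.\nonumber
\end{align}
That derivation is carried out for each fixed $K$, so the sparsity constraint does not affect it.

We define $\vproj$ as the infimum of the same objective over $(\gamma,X)$ subject to the \emph{projection conditions}: for every blind pair $(U,V)$, the matrix $Q(\gamma,X,0)$ is positive definite on the subspace of all $\col(a,\xi,z)$ with
\begin{equation}\label{eq:subspace}
z_i=0\ \ (i\notin U),\qquad(\Theta\xi)_j=0\ \ (j\notin V).
\end{equation}
The union of these subspaces is exactly the set on which $z^\top K\Theta\xi=0$ for all $K\in\Kcal(S)$. Hence $\vproj\leq\vopt$, and no further condition of this type is available. If causality is the only constraint, there are $T+1$ maximal blind pairs, and $\vproj=\vopt$ is the main theorem of \citet{YanScherer}. In general there may be exponentially many, and our lower bounds hold even if all are imposed.

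\section{MATRIX COMPLETION PROBLEM}
This section analyses the elimination of $K\in\Kcal(S)$ from
\begin{equation}\label{eq:basic}
\begin{pmatrix}I&*\\ Z+K&I\end{pmatrix}\succeq0,
\end{equation}
a case that any general elimination lemma has to cover. Define
\[
d(Z):=\min_{K\in\Kcal(S)}\|Z+K\|,\quad \beta(Z):=\max_{(U,V)\text{ blind}}\|Z_{UV}\|.
\]
Then \eqref{eq:basic} is solvable if and only if $d(Z)\leq1$, and the projection conditions read $\beta(Z)\leq1$. Since regret is quadratic, we measure the loss by $d(Z)^2/\beta(Z)^2$.

\subsection{Upper Bounds in Terms of Fan-Out and Size}
We use the following case of the triangular Projection Lemma \citep[Theorem 2]{Scherer95}.

\begin{lem}\label{lem:triangular}
Suppose there is a single agent, $W\succ0$, and
\begin{equation}\label{eq:weighted}
Z_{UV}^\top Z_{UV}\prec W_{VV}\quad\text{for all blind pairs }(U,V).
\end{equation}
Then $(Z+K)^\top(Z+K)\prec W$ for some $K\in\Kcal(S)$.
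\end{lem}

\begin{lem}\label{lem:random}
Suppose each column has free entries in at most $\Delta$ agents, where $\Delta>0$ is real. Obtain $Z'$ from $Z$ by setting the entry $(i,j)$ to zero whenever the agent of row $i$ has a free entry in column $j$. Then $\|Z'\|^2\leq e(\Delta+1)\beta(Z)^2$.
\end{lem}
\begin{pf}
Select each agent independently with probability $t:=1/(\Delta+1)$. Let $U$ consist of the rows of the selected agents and $V$ of the columns with no free entry in $U$. This pair is blind, and $j\in V$ has probability $t_j\geq(1-t)^\Delta\geq1/e$. The probability of $(i,j)\in U\times V$ is zero if this entry was set to zero, and $tt_j$ otherwise. For unit vectors $a,b$, the Cauchy--Schwarz inequality therefore gives
\begin{align*}
a^\top Z'b&=\EE\sum_{i\in U,\,j\in V}\frac{a_i}{t}Z_{ij}\frac{b_j}{t_j}\\
&\leq\beta(Z)\Bigl(\sum_i\frac{a_i^2}{t}\Bigr)^{\frac12}\Bigl(\sum_j\frac{b_j^2}{t_j}\Bigr)^{\frac12}\leq\beta(Z)\sqrt{e/t}.
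\end{align*}
\end{pf}

The next lemma improves the row-by-row bound for every pattern. The packing estimate in its proof is the dual Sudakov inequality \citep{Pajor}, for which we recall Talagrand's short argument.

\begin{lem}\label{lem:log}
If $Z$ has $N$ rows and any number of columns, then $d(Z)^2\lesssim\beta(Z)^2N/\log(2N)$.
\end{lem}
\begin{pf}
We may assume that $Z$ vanishes on $S$ and $\beta(Z)=1$. Each row then has norm at most one. By duality, $d(Z)=\langle Z,M\rangle$ for a matrix $M$ of nuclear norm one that vanishes on $S$. A singular value decomposition gives
\[
M_{ij}=\pi_i\sqrt{\omega_j}\,\langle a_i,b_j\rangle,\qquad\sum_i\pi_i^2=\sum_j\omega_j=1,
\]
with unit vectors $a_i,b_j$ and $\pi_i,\omega_j\geq0$. We discard rows and columns of zero weight, so that $\langle a_i,b_j\rangle=0$ on $S$. Then
\[
d(Z)=\sum_i\pi_ih_i,\quad h_i:=\sum_jZ_{ij}\sqrt{\omega_j}\,\langle a_i,b_j\rangle\leq1.
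\]
Introduce the seminorm $|a|_*:=(\sum_j\omega_j\langle a,b_j\rangle^4)^{1/4}$ and let $\rho>0$.

We first claim that if $I$ is a set of $n\geq\rho^{-4}$ rows with $|a_i-a|_*\leq\rho$ for some unit vector $a$, then the average of $h_i$ over $I$ is at most $22\rho$. Let $f_j:=\langle a,b_j\rangle$ and let $\bar z_j$ be the average of $Z_{ij}$ over $I$. By the Cauchy--Schwarz and Jensen inequalities,
\begin{equation}\label{eq:average}
\frac1n\sum_{i\in I}h_i\leq\rho+\sum_j\bar z_j\sqrt{\omega_j}\,f_j.
\end{equation}
Let $\theta_j$ be the larger of $1/n$ and the fraction of $i\in I$ with $(i,j)\in S$. Since $f_j=\langle a-a_i,b_j\rangle$ for $(i,j)\in S$, and $|f_j|\leq1$, we have
\[
\sum_j\omega_j\theta_jf_j^4\leq\rho^4+1/n\leq2\rho^4.
\]
For $l\geq0$, put $V_l:=\{j\,|\,2^{-l-1}<\theta_j\leq2^{-l}\}$. Then
\[
\sum_{j\in V_l}\omega_jf_j^2\leq\Bigl(\sum_{j\in V_l}\omega_jf_j^4\Bigr)^{1/2}\leq2^{1+l/2}\rho^2.
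\]
If $V_l\neq\emptyset$, then $n2^{-l}\geq1$. Lemma \ref{lem:random}, applied to $Z_{IV_l}$ with single rows as agents, gives
\[
\sum_{j\in V_l}\bar z_j^2\leq\frac{\|Z_{IV_l}\|^2}{n}\leq\frac{e(n2^{-l}+1)}{n}\leq2e\,2^{-l}.
\]
The last sum in \eqref{eq:average} is thus at most $2\sqrt e\,\rho\sum_l2^{-l/4}\leq21\rho$, which proves the claim.

We next bound the size of a family of unit vectors with mutual $|\cdot|_*$-distances larger than $\rho$. A standard Gaussian vector $\zeta$ satisfies $\EE|\zeta|_*^4=3$, so the symmetric set $\{|\cdot|_*\leq2\}$ has Gaussian measure at least $1/2$. Its translates by $4/\rho$ times the members of the family are disjoint. By symmetry, each has measure at least $e^{-8/\rho^2}/2$. Hence the family has at most $2e^{8/\rho^2}$ members.

Choose a maximal such family among the $a_i$ with $h_i>22\rho$. It splits these rows into at most $2e^{8/\rho^2}$ sets of radius at most $\rho$. By the claim, each set has fewer than $\rho^{-4}$ rows. Therefore
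\[
d(Z)^2\leq\sum_i\max\{h_i,0\}^2\leq484\rho^2N+2\rho^{-4}e^{8/\rho^2}.
\]
The choice $\rho^2=16/\log(2N)$ completes the proof.
\end{pf}

\begin{thm}\label{thm:upper}
Let $S$ have $N$ rows and fan-out $\Delta$, and put
\begin{equation}\label{eq:kappa}
\kappa:=\min\{12\Delta,\ c_0N/\log(2N)\}
\end{equation}
with a sufficiently large absolute constant $c_0$. If $W\succ0$ and \eqref{eq:weighted} holds, there is $K\in\Kcal(S)$ with
\[
\|Z+K\|^2\leq\kappa\|W\|,\qquad\|Z+K\|_F^2\leq\kappa\Tr(W).
\]
In particular, $d(Z)^2\leq\kappa\beta(Z)^2$ for all $Z$.
\end{thm}
\begin{pf}
We may assume that $Z$ vanishes on $S$. Condition \eqref{eq:weighted} gives $\beta(Z)^2\leq\|W\|$ and, applied to single columns, $\|Z\|_F^2\leq\Tr(W)$.

For the first bound in \eqref{eq:kappa}, let $I_k$ be the rows of agent $k$ and $J_k$ the columns in which it has a free entry. By Lemma \ref{lem:triangular}, changing free entries turns $Z_{I_kJ_k}$ into a matrix $E_k$ with $E_k^\top E_k\prec W_{J_kJ_k}$. Let $E'$ consist of these blocks and be zero elsewhere. Each column lies in at most $\Delta$ of the sets $J_k$, so $\|E'\|^2\leq\Delta\|W\|$ and $\|E'\|_F^2\leq\Delta\Tr(W)$. With $Z'$ from Lemma \ref{lem:random}, we have $E'+Z'\in Z+\Kcal(S)$. Its squared norm is at most
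\[
\bigl(\sqrt\Delta+\sqrt{e(\Delta+1)}\bigr)^2\|W\|\leq12\Delta\|W\|,
\]
and its squared Frobenius norm is at most $(\Delta+1)\Tr(W)$.

For the second bound, let $n:=\lceil\sqrt N\rceil$ and $\kappa':=c_0N/\log(2N)$, so that $\kappa'\geq n$ for large $c_0$. If $\Tr(W)\leq n\|W\|$, then $K=0$ suffices. Otherwise, add zero rows and split $Z$ into $n$ groups of $n$ rows. Lemma \ref{lem:log} gives completions $E_k$ of these groups with
\[
\sum_k\|E_k\|^2\lesssim\frac{n^2}{\log(2n)}\|W\|,
\]
so this sum is at most $\kappa'\|W\|$ for large $c_0$. The stacked matrix has squared norm at most $\kappa'\|W\|$ and squared Frobenius norm at most $n\kappa'\|W\|\leq\kappa'\Tr(W)$.

The last statement follows with $W=(\beta(Z)^2+\epsilon)I$ and $\epsilon\to0$.
\end{pf}

\subsection{Lower Bound for All Dimension-Free Tests}
All lower bounds on $d(Z)$ come from one observation. If $M\neq0$ vanishes on $S$, then $\langle Z+K,M\rangle=\langle Z,M\rangle$ for all $K\in\Kcal(S)$, and hence
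\begin{equation}\label{eq:rank}
d(Z)\geq\frac{|\langle Z,M\rangle|}{\sqrt{\rank M}\,\|M\|_F}.
\end{equation}

Some constructions are complex, and \eqref{eq:rank} also holds with complex gains. For a pattern consisting of whole blocks, we return to real matrices by replacing each block $Y$ with $\bigl(\begin{smallmatrix}\operatorname{Re}Y&-\operatorname{Im}Y\\ \operatorname{Im}Y&\operatorname{Re}Y\end{smallmatrix}\bigr)$. A fixed unitary transformation turns this block into $Y\oplus\bar Y$. The replacement therefore preserves $\beta$ and does not decrease $d$.

A \emph{$\Delta$-regular network} is a matrix $\Gamma\in\{0,1\}^{p\times p}$ whose row and column sums all equal $\Delta$, where $1\leq\Delta<p$. For each block size $n$, it defines a pattern on $p\times p$ block matrices with $n\times n$ blocks: block $(i,j)$ is free if $\Gamma_{ij}=1$. The block rows are the agents.

\begin{defn}\label{def:test}
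A \emph{test} for $\Gamma$ is a finite sum
\[
\Lcal(Z)=\sum_\tau C_\tau\otimes\tau(Z)
\]
over words $\tau$ in the blocks $Z_{ij}$ and their transposes, with real square coefficients satisfying $C_{\tau^\top}=C_\tau^\top$, such that $d(Z)\leq1$ implies $\Lcal(Z)\succeq0$ for every block size. It is an \emph{LMI test} if $\Lcal$ is affine and $\Lcal(0)\succ0$.
\end{defn}

The coefficients may be arbitrarily large matrices and may depend on $\Gamma$ in any way, but not on the block size. The projection conditions form one LMI test. Passing from complex to real blocks does not change the smallest eigenvalue of $\Lcal(Z)$.

We need the strong convergence theorem of \citet[Theorem A]{HT} in the following form. Let $g_1,\ldots,g_q$ be independent $m\times m$ matrices with independent centred complex Gaussian entries of variance $1/m$. On the space $\ell^2$ over the words in $2q$ letters, let $s_1,s_1',\ldots,s_q,s_q'$ be the isometries that prepend one letter. Their ranges are mutually orthogonal. Then, almost surely, for every noncommutative polynomial $f$ with matrix coefficients in $q$ variables and their adjoints,
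\begin{equation}\label{eq:strong}
\lim_{m\to\infty}\bigl\|f\bigl((g_a)_a\bigr)\bigr\|=\bigl\|f\bigl((s_a+s_a'^*)_a\bigr)\bigr\|.
\end{equation}
This form follows from the Hermitian case with scalar coefficients by taking real and imaginary parts, since injective $*$-homomorphisms are completely isometric. The idea of contrasting random matrices with their limit is adapted from the theory of exact operator spaces \citep{Pisier}.

\begin{thm}\label{thm:tests}
Let $\Gamma$ be a $\Delta$-regular network with $p$ agents and second largest singular value $\lambda$, and put
\[
\alpha:=\frac{1-\Delta/p}{2\bigl(\lambda/\Delta+\sqrt{2\Delta/p}\bigr)^2}.
\]
There is a norm-bounded sequence of real block matrices $Z^{(m)}$ such that, for every test $\Lcal$,
\[
\liminf_{m\to\infty}d(Z^{(m)})^2\geq\alpha,\quad\liminf_{m\to\infty}\lambda_{\min}\bigl(\Lcal(Z^{(m)})\bigr)\geq0.
\]
For every LMI test and every $\alpha'<\alpha$, some $Z$ satisfies $\Lcal(Z)\succ0$ and $d(Z)^2>\alpha'$. Moreover, $\alpha>\Delta/47$ if
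\begin{equation}\label{eq:ramanujan}
\Delta\geq2,\quad\lambda\leq2\sqrt\Delta,\quad p\geq\Delta^2.
\end{equation}
\end{thm}
\begin{pf}
Put $k:=2\Delta$, $n:=km$ and $\sigma:=p\lambda/\Delta+\sqrt{kp}$. Take Gaussian matrices $g_{ia}$ as above for $i\leq p$ and $a\leq k$. Let $Y_i$ be the $n\times n$ matrix with first block row $(g_{i1}\ \cdots\ g_{ik})$ and zeros elsewhere. Define $Z^{(m)}_{ij}:=Y_i/\sigma$ for all $i,j$. By \eqref{eq:strong}, this sequence is almost surely bounded.

We first bound $d(Z^{(m)})$. Let $P_j$ be the orthogonal projection onto the common kernel of the $Y_i$ with $\Gamma_{ij}=1$. Its rank is at least $n-\Delta m=n/2$. The matrix $M$ with blocks $Y_iP_j$ vanishes on the pattern, has rank at most $n$, and satisfies $\langle Z^{(m)},M\rangle=\|M\|_F^2/\sigma$. If $\Gamma_{ij}=0$, then $Y_i$ is independent of $P_j$. Hence $\|Y_iP_j\|_F^2/\rank P_j$ has mean one and variance at most $m^{-2}$, and it tends to one almost surely. There are $p(p-\Delta)$ such pairs, so \eqref{eq:rank} gives
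\[
\liminf d(Z^{(m)})^2\geq\liminf\frac{\|M\|_F^2}{n\sigma^2}\geq\frac{p(p-\Delta)}{2\sigma^2}=\alpha.
\]

We next show that the limit has a completion of norm at most one. Obtain $Z^\infty$ by replacing $g_{ia}$ with $s_{ia}+s_{ia}'^*$. Then $\sigma Z^\infty_{ij}=R_i+R_i'$, where $R_i$ and $R_i'$ have first rows $(s_{i1}\ \cdots\ s_{ik})$ and $(s_{i1}'^*\ \cdots\ s_{ik}'^*)$, respectively, and zeros elsewhere. By orthogonality of the ranges, each $R_i$ is an isometry, $R_i'R_l'^*=0$ for $i\neq l$, and $\|R_i'\|^2=k$. The block matrix with $(i,j)$ block $R_i'$ therefore has norm $\sqrt{kp}$.

The scalar matrix $\Omega:=\mathbf{1}\mathbf{1}^\top-(p/\Delta)\Gamma$ has norm $p\lambda/\Delta$, and $\Omega_{ij}=1$ whenever $\Gamma_{ij}=0$. Thus the operator with blocks
\[
(\Omega_{ij}R_i+R_i')/\sigma
\]
agrees with $Z^\infty$ outside the pattern and has norm at most $(\|\Omega\|+\sqrt{kp})/\sigma=1$.

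Compress all blocks to the words of length at most $\nu$. This turns $Z^\infty$ into a finite real matrix $Z_\nu$ with $d(Z_\nu)\leq1$, so $\Lcal(Z_\nu)\succeq0$ for every test. As $\nu\to\infty$, the compressed blocks and their adjoints are bounded and converge strongly. It follows that $\Lcal(Z^\infty)\succeq0$. Applying \eqref{eq:strong} to $tI-\Lcal$ with $t:=\|\Lcal(Z^\infty)\|$ gives $\liminf\lambda_{\min}(\Lcal(Z^{(m)}))\geq0$. We fix one realisation with all these properties and pass to real blocks.

For an LMI test and fixed $t\in(0,1)$, the matrix $\Lcal(tZ^{(m)})=(1-t)\Lcal(0)+t\Lcal(Z^{(m)})$ is positive definite for large $m$. Taking $t^2\alpha>\alpha'$ proves the second statement. Finally, \eqref{eq:ramanujan} gives $\alpha\geq\Delta/(4(2+\sqrt2)^2)>\Delta/47$.
\end{pf}

Bipartite Ramanujan graphs with at least $\Delta^2$ vertices on each side satisfy \eqref{eq:ramanujan}, and they exist for every $\Delta\geq3$ \citep{MSS}. On each of these networks, the best LMI test loses a factor between $\Delta/47$ and $12\Delta$. The projection conditions are therefore optimal there up to an absolute constant.

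\subsection{Lower Bounds in Terms of Agents and Size}
Condition \eqref{eq:ramanujan} requires $\Delta\leq\sqrt p$. For the projection conditions, the loss can even be linear in $p$. The construction uses antisymmetric projections and random rank-one measurements, two devices familiar from quantum information \citep{Werner}.

\begin{thm}\label{thm:agents}
For every $p$, there are a pattern with $p$ agents, each consisting of rows with identical free entries, and a real matrix $Z$ with $\beta(Z)\leq1$ and $d(Z)^2\geq p/4$.
\end{thm}
\begin{pf}
We work on the tensor product of $p+1$ copies of $\CC^2$, numbered $0,\ldots,p$, which has dimension $n:=2^{p+1}$. For $i\geq1$, let $\Phi_i$ be the orthogonal projection onto the tensors that are antisymmetric in factors $0$ and $i$. Then $\Tr(\Phi_i)=n/4$. The antisymmetric projection on $\CC^2\otimes\CC^2$ has rank one and both partial traces equal to $I/2$. Hence $\Phi_i\Phi_l\Phi_i=\Phi_i/4$ and $\|\Phi_i\Phi_l\|=1/2$ for $i\neq l$.

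Let $P$ be the projection onto a uniformly random line in $\CC^2$. For $J\subseteq\{1,\ldots,p\}$, define
\[
\Pi_J:=2\,\EE\bigl[P\otimes P_1\otimes\cdots\otimes P_p\bigr]\succeq0,
\]
where $P_i=P$ for $i\in J$ and $P_i=I-P$ otherwise. Then $\sum_J\Pi_J=I$. Moreover, $\Phi_i\Pi_J=0$ for $i\in J$, because the range of $P\otimes P$ consists of symmetric tensors.

Let $Z$ have blocks $Z_{iJ}:=\Phi_i\Pi_J^{1/2}$, and declare block $(i,J)$ free if $i\in J$. Then $Z$ vanishes on the pattern, has rank at most $n$, and $\|Z\|_F^2=pn/4$. Taking $M=Z$ in \eqref{eq:rank} gives $d(Z)^2\geq p/4$.

Every blind pair with a nonempty set of rows is contained in one formed by a set $U$ of $u\geq1$ agents and $V=\{J\,|\,J\cap U=\emptyset\}$. By Schur's lemma, $\EE[(I-P)^{\otimes u}]$ is $1/(u+1)$ times the projection onto the symmetric tensors. Bounding the factor $P$ in position $0$ by $I$, we obtain
\[
\Bigl\|\sum_{J\in V}\Pi_J\Bigr\|\leq\frac{2}{u+1}.
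\]
The block Gram matrix $(\Phi_i\Phi_l)_{i,l\in U}$ has norm at most $1+(u-1)/2$. Since $\|Z_{UV}\|^2$ is at most the product of these two norms, $\beta(Z)\leq1$. Passing to real blocks completes the proof.
\end{pf}

These matrices have size exponential in $p$. To obtain a loss that is nearly linear in the size, we use orthogonality between sign vectors, in the spirit of \citet{FranklRodl}. The following lemma is a discrete counterpart of the sampling theorem of \citet{Klartag}, and its proof follows their method.

For an integer $L\geq1$, put $s:=(32L)^2$ and $\theta:=1/(46L)$. Let $\mu$ be the uniform measure on $\{\pm1\}^s$, and let $\Xcal$ be the subgroup of vectors whose entries have product one.

\begin{lem}\label{lem:mixing}
If $\Acal,\Bcal\subseteq\Xcal$ and $\mu(\Acal),\mu(\Bcal)\geq e^{-L}$, then at least a fraction $\theta$ of the pairs in $\Acal\times\Bcal$ are orthogonal.
\end{lem}
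\begin{pf}
Let $f:=1_\Acal/\mu(\Acal)$ and $h:=1_\Bcal/\mu(\Bcal)$, with Fourier--Walsh coefficients $\hat f(J)$ and $\hat h(J)$. The fraction in question equals
\begin{equation}\label{eq:fourier}
2^{-s}\binom{s}{s/2}\sum_{J\subseteq\{1,\ldots,s\}}\lambda_{|J|}\hat f(J)\hat h(J),
\end{equation}
where $\lambda_k$ is the mean of a product of $k$ entries of a uniform sign vector with zero sum. The number $\binom sk\lambda_k$ is the coefficient of $t^k$ in $(1-t^2)^{s/2}$. Hence $|\lambda_k|\leq\binom sk^{-1/2}\leq(k/s)^{k/2}$. Since $4$ divides $s$ and $\Acal,\Bcal\subseteq\Xcal$, complementary sets $J$ contribute equally. The empty and the full set together contribute $2$.

The hypercontractive inequality \citep[Chapter 9]{ODonnell} states that $\sum_J\rho^{|J|}\hat f(J)^2\leq\|f\|_{L^{1+\rho}(\mu)}^2$ for $\rho\in[0,1]$. The right-hand side is at most $e^{2L\rho}$. With $\rho=k/L$ and $1\leq k\leq L$, it follows that $\sum_{|J|=k}\hat f(J)^2\leq(e^2L/k)^k$, and likewise for $h$. These levels and their complements thus contribute at most
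\[
2\sum_{k\geq1}(e^2L/\sqrt s)^k=2\sum_{k\geq1}(e^2/32)^k<0.61
\]
in absolute value. By Parseval's identity, the levels $L<k<s-L$ contribute at most $\binom sL^{-1/2}e^L\leq(L/s)^{L/2}e^L<0.09$. The sum in \eqref{eq:fourier} therefore exceeds one, and the factor in front of it is at least $(2s)^{-1/2}\geq\theta$.
\end{pf}

\begin{thm}\label{thm:size}
For every $N\geq2$, there are an $N\times N$ pattern and a real matrix $Z$ with $\beta(Z)\leq1$ and $d(Z)^2\geq cN/\log^2N$.
\end{thm}
\begin{pf}
The empty pattern has $d=\beta$, so by decreasing $c$ we may assume that $N$ is large. Put $L:=\lceil2\log N\rceil+8$. Draw $a_1,\ldots,a_N,b_1,\ldots,b_N$ independently and uniformly from $\Xcal$. Let $Z_{ij}:=\langle a_i,b_j\rangle$, and let $S$ be the set of zero entries of $Z$. We show that, with positive probability, $d(Z)^2\geq N^2/2$ and $\beta(Z)^2\lesssim L^2N$. Rescaling then proves the theorem.

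\textit{Distance.} The variables $Z_{ij}^2$ are pairwise independent, with mean $s$ and second moment at most $3s^2$. By Chebyshev's inequality, $\|Z\|_F^2\geq N^2s/2$ except with probability $12/N^2$. As $\rank Z\leq s$, \eqref{eq:rank} with $M=Z$ gives $d(Z)^2\geq N^2/2$.

\textit{Sizes of blind pairs.} For a set $U$ of $u\geq1$ rows, let $\Bcal_U$ be the set of $b\in\Xcal$ that are orthogonal to no $a_i$ with $i\in U$. Reveal these $a_i$ one at a time, starting from $\Xcal$ and deleting the vectors orthogonal to each. Call a step bad if the current set has measure at least $e^{-L}$ and less than a fraction $\theta$ of it is deleted. By Lemma \ref{lem:mixing}, the vectors that would cause a bad step have measure less than $e^{-L}$. Each step is thus bad with conditional probability at most $2e^{-L}$. Unless more than $u/2$ steps are bad, we have
\begin{equation}\label{eq:shrink}
\mu(\Bcal_U)\leq\max\{e^{-L},e^{-\theta u/2}\}.
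\end{equation}
Hence \eqref{eq:shrink} holds for all $U$ except with probability at most $\sum_{u\geq1}(2N)^u(2e^{-L})^{u/2}<0.06$.

Given the $a_i$, the number $n_U$ of indices $j$ with $b_j\in\Bcal_U$ is binomial with mean $2N\mu(\Bcal_U)$, so $\EE e^{n_U}\leq e^{4N\mu(\Bcal_U)}$. Thus $n_U\leq4N\mu(\Bcal_U)+uL$ for all $U$ except with probability at most $\sum_{u\geq1}(Ne^{-L})^u<0.01$.

Now let $(U,V)$ be blind with sizes $u,v\geq1$, so that $v\leq n_U$. If $u>92L^2$, applying these bounds to a subset of $U$ of size $92L^2$ gives $v\leq185L^3$. In all cases, therefore,
\begin{equation}\label{eq:sizes}
v\leq4Ne^{-u/(92L)}+185L^3,\quad\min\{u,v\}\leq185L^3.
\end{equation}
The same holds with $u$ and $v$ exchanged, except with a further probability of $0.07$.

\textit{Norms.} Let $A_U$ have the rows $a_i^\top$ for $i\in U$. Its law has density at most $2^u$ with respect to independent signs. Hoeffding's inequality and $1/4$-nets of the two unit spheres bound the probability of $\|A_U\|\geq2t$ by $2^u9^{u+s}e^{-t^2/2}$. There are at most $(eN/u)^u$ sets of size $u$. Hence, except with probability $0.1$,
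\[
\|A_U\|^2\lesssim s+u\log(eN/u)\quad\text{for all }U,
\]
and the same holds for the vectors $b_j$.

All these events occur together with positive probability. By symmetry, it suffices to consider blind pairs with $u\leq v$, for which $u\leq185L^3$. Using $v\log(eN/v)\leq2\sqrt{Nv}$ and \eqref{eq:sizes}, we find
\begin{align*}
\|Z_{UV}\|^2&\lesssim(s+uL)\bigl(s+\sqrt{Nv}\bigr)\\
&\lesssim L^2\Bigl(1+\frac uL\Bigr)\Bigl(L^2+Ne^{-\frac{u}{184L}}+\sqrt{NL^3}\Bigr)\lesssim L^2N.
\end{align*}
\end{pf}

\begin{rem}
By Lemma \ref{lem:log} and Theorem \ref{thm:size}, the largest hyperreflexivity constant $\sup_Zd(Z)/\beta(Z)$ of an $N\times N$ pattern is of order between $\sqrt N/\log N$ and $\sqrt{N/\log N}$. Taking real and imaginary parts gives the same bounds over $\CC$.
\end{rem}

\section{DISTRIBUTIONALLY ROBUST REGRET-OPTIMAL CONTROL}
We now apply these results to problem \eqref{eq:sdp}.

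\subsection{Reduction to a Single Matrix Variable}
For $P\succeq0$, define $\phi(P):=r^2\|P\|+\Tr(\Sigma_0P)$. Call a symmetric matrix $P$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\xi^\top P\xi-2z^\top\bar K\xi+z^\top D^{-1}z>0
\end{equation}
for all $(\xi,z)\neq0$ that satisfy \eqref{eq:subspace} for some blind pair. The pair consisting of no rows and all columns shows that admissible matrices are positive definite.

\begin{lem}\label{lem:phi}
Let $\phi_{\rm opt}:=\inf_{K\in\Kcal(S)}\phi(E_K^\top DE_K)$, and let $\phi_{\rm proj}$ be the infimum of $\phi(P)$ over all admissible $P$. Then
\[
\phi_{\rm opt}\leq\vopt\leq2\phi_{\rm opt},\qquad\phi_{\rm proj}\leq\vproj\leq2\phi_{\rm proj}.
\]
\end{lem}
\begin{pf}
Both sets of constraints imply $\gamma>0$ and $X\succ0$. The substitution $P=\gamma I-\gamma^2\Lambda X^{-1}\Lambda^\top$ is a bijection from $\{X\succ0\}$ onto $\{P\prec\gamma I\}$. By Schur complements, the constraint in \eqref{eq:sdp} becomes $E_K^\top DE_K\prec P$, and the projection conditions become admissibility of $P$. The objective becomes
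\[
\gamma r^2+\gamma\Tr\bigl(\Sigma_0P(\gamma I-P)^{-1}\bigr).
\]
This is at least $\phi(P)$ for all $\gamma>\|P\|$ and at most $2\phi(P)$ for $\gamma=2\|P\|$. Monotonicity and continuity of $\phi$ give the result.
\end{pf}

\subsection{Loss from Eliminating the Decision Variable $K$}
Define the condition number of the data as
\[
\chi:=\cond(D)\,\cond(\Theta\Theta^\top)\,\cond(\Sigma_0).
\]

\begin{thm}\label{thm:main}
For every plant, horizon, radius and pattern with fan-out $\Delta$,
\begin{equation}\label{eq:main}
\vproj\leq\vopt\leq2\chi\min\Bigl\{12\Delta,\frac{c_0N_u}{\log(2N_u)}\Bigr\}\,\vproj.
\end{equation}
Conversely, in each of the following cases there are a plant \eqref{eq:plant} and a time-invariant assignment of outputs to agents such that, with $J_x=I$, $J_u=I$ and $\Sigma_0=I$, one has $\chi=1$ and the stated bound for all $T\geq1$ and $r^2\geq\Tr(\Sigma_0)$:

(i) $\vopt\geq c_1\Delta\,\vproj$, on any given network satisfying \eqref{eq:ramanujan};

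(ii) $\vopt\geq(p/64)\,\vproj$, with any given number $p$ of agents;

(iii) $\vopt\geq c_1(N/\log^2N)\,\vproj$, with any given number $N\geq2$ of inputs and of outputs. Here $N=N_u$ if $T=1$.
\end{thm}
\begin{pf}
We first prove \eqref{eq:main}. Let $P$ be admissible and $\delta:=\lambda_{\min}(D)$. In \eqref{eq:admissible}, use $D^{-1}\preceq I/\delta$ and choose $z_U=\delta(\bar K\xi)_U$. This gives
\begin{equation}\label{eq:rows}
\delta\|(\bar K\xi)_U\|^2<\xi^\top P\xi
\end{equation}
whenever $(U,V)$ is blind, $\xi\neq0$, and $\Theta\xi$ is supported on $V$.

Let $\Psi:=\col(\Theta/\|\Theta\|,\Theta_\perp^\top)$, where the columns of $\Theta_\perp$ form an orthonormal basis of $\ker(\Theta)$. Then $\|\Psi\|=1$ and $\|\Psi^{-1}\|^2=\cond(\Theta\Theta^\top)$. Extend $S$ by columns without free entries, and put
\[
Z:=-\bar K\Psi^{-1},\qquad W:=\Psi^{-\top}P\Psi^{-1}/\delta.
\]
By \eqref{eq:rows}, condition \eqref{eq:weighted} holds. Let $(K'\ \ 0)$ be the gain from Theorem \ref{thm:upper} and $K:=K'/\|\Theta\|$. Then $K\in\Kcal(S)$ and $E_K=(Z+(K'\ \ 0))\Psi$. Consequently,
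\begin{align*}
\|E_K^\top DE_K\|&\leq\kappa\|D\|\,\|W\|\leq\kappa\chi\|P\|,\\
\Tr(\Sigma_0E_K^\top DE_K)&\leq\kappa\|\Sigma_0\|\,\|D\|\Tr(W)\leq\kappa\chi\Tr(\Sigma_0P).
\end{align*}
Thus $\phi_{\rm opt}\leq\kappa\chi\phi_{\rm proj}$, and Lemma \ref{lem:phi} yields \eqref{eq:main}.

For the converse, take a pattern $S_0$ and a matrix $Z\neq0$ with $\beta(Z)\leq1$, where $\beta$ and $d$ now refer to $S_0$. With $h:=\|Z\|$, consider the plant with state $\col(x_t',x_t'')$ given by
\[
x'_{t+1}=w'_t,\quad x''_{t+1}=Zx'_t+u_t+w''_t,\quad y_t=hx'_t+v_t.
\]
Input $i$ may use the present and past values of output $j$ if $(i,j)\in S_0$. If the rows of each agent of $S_0$ have identical free entries, as in the cases below, this preserves the number of agents and the fan-out.

The vectors $x_t'$, $w_t''$ and $v_t$ are disjoint subvectors of $\xi$, and $\eta=y$. Direct computation gives $D=2I$, $\Theta\Theta^\top=(1+h^2)I$, and
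\[
(\bar K\xi)_t=-(Zx'_t+w''_t)/2.
\]
In particular, $\chi=1$. The block of $E_K$ that maps $x_0'$ to the input error at time zero is $hK_{0,0}+Z/2$, with $K_{0,0}\in\Kcal(S_0)$. Lemma \ref{lem:phi} therefore gives $\vopt\geq r^2d(Z)^2/2$.

Now let $(U,V)$ be blind and let $\xi$ satisfy \eqref{eq:subspace}. The parts $(U_t,V_t)$ at time $t$ form a blind pair for $S_0$, and $x'_t=-v_t/h$ outside $V_t$. Hence
\[
\|(Zx'_t+w''_t)_{U_t}\|\leq\|x'_t\|+\|v_t\|+\|w''_t\|,
\]
and so $\|(\bar K\xi)_U\|^2\leq\frac34\|\xi\|^2$. The last two terms in \eqref{eq:admissible} then sum to at least $-\frac32\|\xi\|^2$, which shows that $P=2I$ is admissible. For $r^2\geq\Tr(\Sigma_0)$, Lemma \ref{lem:phi} gives $\vproj\leq8r^2$. Thus
\[
\vopt\geq d(Z)^2\,\vproj/16.
\]
Statement (i) follows from Theorem \ref{thm:tests}, applied to the LMI test formed by the projection conditions. Statements (ii) and (iii) follow from Theorems \ref{thm:agents} and \ref{thm:size}.
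\end{pf}

\begin{rem}
The exclusion of auxiliary matrix variables from Definition \ref{def:test} is essential. Suppose $D$ is block diagonal with respect to the agents, so that $E_K^\top DE_K$ is a sum of $p$ terms. Bounding each term by its own matrix variable and applying the triangular Projection Lemma to each agent eliminates $K$ exactly. This introduces $p$ matrices of the size of $X$, and so gives up the reduction in the number of variables that motivates elimination.
\end{rem}

\section{EXAMPLE}
Let $\Gamma$ be the incidence matrix of a projective plane of order $q$, with agents as points and sensors as lines. Then $p=q^2+q+1$ and $\Delta=q+1$. Since $\Gamma\Gamma^\top=qI+\mathbf{1}\mathbf{1}^\top$, we have $\lambda=\sqrt q$. Theorem \ref{thm:tests} applies with
\[
\lim_{q\to\infty}\frac{\alpha}{\Delta}=\frac{1}{2(1+\sqrt2)^2}>\frac1{12}.
\]
For large $q$, every LMI test on this network thus loses more than $\Delta/12$, while the projection conditions lose at most $12\Delta$. For $q=101$, each sensor reaches less than one percent of the agents, and $\alpha>8.6$.

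\section{CONCLUSION}
We quantify the loss from eliminating a sparse gain in DRRO control. For well-conditioned data, the worst-case loss of the projection conditions is of the order of the fan-out, independently of the horizon. In the underlying completion problem on Ramanujan networks with at least $\Delta^2$ agents, no dimension-free LMI without auxiliary variables improves this order. In terms of the size $N$ of the gain, the worst-case loss of the projection conditions is of order between $N/\log^2N$ and $N/\log N$. The exact power of the logarithm remains open, as does the best loss of general LMI tests as a function of the number of agents alone.

\end{document}
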